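\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{One Sample Short of the Summit:\\ Sharp Dependence Comparisons for Monte Carlo Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

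\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo objective bounds a log-likelihood from below by the expected logarithm of an importance sampling estimate. \citet{mf} proved that the bound tightens when the weights become more negatively dependent in the supermodular order, and asked how much correlation a sampler should have. We first weaken their hypothesis to the lower orthant order, compute the gain exactly, and show that no weaker condition on the dependence alone suffices. We then give a second comparison theorem, for jointly Gaussian samplers, whose hypotheses are two matrix inequalities. It shows that, for every convex weight function in every dimension, $K+1$ samples with pairwise correlation $-1/K$ give a bound at least as tight as \emph{any} $K$ jointly Gaussian samples, whatever their cross-covariances and averaging coefficients. For $K\geq2$, no other Gaussian sampler with at most $K+1$ samples has this property. Both comparison theorems fail in the convex order, on which the earlier result rests. Our proofs use Laplace transforms, together with the Brascamp--Lieb and Gaussian correlation inequalities.
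\end{abstract}

\section{Introduction}

The likelihood of a latent variable model is an integral that can rarely be computed, but it can often be estimated without bias. If $R>0$ is such an estimate, then $\E[\log R]$ is a lower bound on the log-likelihood that lends itself to stochastic optimisation. Bounds of this form are known as \emph{Monte Carlo objectives (MCOs)}. Usually $R$ is an average of importance weights, and with independent weights the bound improves with each additional sample \citep{burda}.

The bound can also be improved by making the samples dependent. \citet{mf} gave a non-asymptotic justification: a decrease in the supermodular order tightens the bound. They also noted that this order is hard to verify, and they left open the design of samplers with a suitable amount of correlation. This leaves two questions. \emph{Which notion of negative dependence does the bound actually require? And which correlation should one use?}

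\subsection{Contributions and organisation of the paper}

Section~\ref{sec:back} reviews earlier work and expresses the likelihood gap through a Laplace transform. We then move from arbitrary weights to specific samplers.
\begin{itemize}
\item In Section~\ref{sec:orthant}, we replace the supermodular order by the \emph{lower orthant order}, which is strictly weaker for three or more weights. We obtain an exact formula for the gain, and a converse (Theorem~\ref{th:orthant}).
\item Section~\ref{sec:gauss} contains our main result (Theorem~\ref{th:main}). For convex weight functions, it compares two jointly Gaussian samplers through their covariance matrices. It needs no ordering of the weight vectors, no monotonicity and no finite variance. The two samplers may have different sizes.
\item In Section~\ref{sec:simplex}, we deduce that \emph{one fixed antithetic sampler, given one extra sample, is at least as good as the best Gaussian sampler tuned to the model}. This sampler is unique and the extra sample is necessary (Theorem~\ref{th:simplex}). We also determine exactly how negatively equicorrelated samplers are ordered, and extend the comparison to non-Gaussian couplings in high dimension.
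\end{itemize}

\section{Monte Carlo objectives with dependent weights}
\label{sec:back}

\subsection{General setting and notations}

Let $\mathbf w=(w_1,\dots,w_K)\sim Q$ be positive random variables with a common finite mean $\mu$, which plays the role of the likelihood. For coefficients $\ba$ in the probability simplex $\Delta_K$, the objective and the likelihood gap are
\[
\cL_{\ba}(Q)=\E_Q[\log(\ba^T\mathbf w)],\qquad \cG_{\ba}(Q)=\log\mu-\cL_{\ba}(Q)\in[0,\infty].
\]
We write $\preceq_{\rm CX}$ and $\preceq_{\rm SM}$ for the convex and supermodular orders, which compare the expectations of all convex, respectively supermodular, functions \citep{shaked}. Between symmetric matrices, $\preceq$ is the positive semidefinite order. Inequalities between vectors are coordinatewise, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is a vector of ones.

The result that we improve is the following.

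\begin{theorem}[{\citealp[Section 4.2]{mf}}]
\label{th:mf}
If $Q_1\preceq_{\rm SM}Q_2$, then $\cL_{\ba}(Q_1)\geq\cL_{\ba}(Q_2)$ for all $\ba\in\Delta_K$.
\end{theorem}

\subsection{A brief history of dependence comparisons}

Theorem~\ref{th:mf} is proved by showing that the two estimates are in convex order. \citet{andrieu} had used that order to compare pseudo-marginal algorithms. Antithetic samplers were brought to variational inference by \citet{wu} and \citet{domke}, among others, with variance reduction as the guide. The equicorrelated Gaussian sampler that we study appears in \citet{craiu}. \citet{chatto} recently proved that it is minimax for a variance criterion in cross-validation. Guarantees that cost one sample also have a precedent: \citet{owen} showed that a Latin hypercube sample of size $K+1$ never has a larger variance than $K$ independent samples. However, variance comparisons do not order MCOs \citep[Section 3]{mf}.

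The results closest to our main theorem concern Gaussian maxima. Let $Y$ be a centred Gaussian vector in $\R^K$ with unit variances. In resolving the weak simplex conjecture, \citet{mul1} proved that
\begin{equation}
\label{eq:mulgund}
\Cov(Y)\succeq \mathbf 1\mathbf 1^T/K\quad\Longrightarrow\quad \mathbb P(\max_kY_k\leq c)\geq\Phi(c)^K\quad\text{for all }c\in\R,
\end{equation}
where $\Phi$ is the standard normal distribution function. That proof uses exponential tilts to reduce the problem to a correlation inequality for centred log-concave functions, from the line of work of \citet{nt} and \citet{mnt}. We borrow this idea for one half of our argument, and \eqref{eq:mulgund} is a limiting case of Theorem~\ref{th:main}. \citet{mul2} then showed that correlations equal to $-1/(K-1)$ make $\max_kY_k$ stochastically largest. We do not recover this second result. Its analogue for all convex weight functions is false, by Theorem~\ref{th:simplex}(iii).

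\subsection{Warm-up: the gap as an integral of Laplace transforms}

The logarithm is a mixture of exponentials, so there is no need to control all convex functions. This observation is classical (see e.g.\ \citealp{denuit}, or \citealp[Section 5.A]{shaked}).

\begin{definition}
Let $R,R'$ be positive random variables with the same finite mean. We write $R\preceq_{\rm LT}R'$ if $\E[e^{-tR}]\leq\E[e^{-tR'}]$ for all $t>0$.
\end{definition}

We have reversed the usual orientation of the Laplace transform order, so that $\preceq_{\rm CX}$ implies $\preceq_{\rm LT}$.

\begin{prop}
\label{prop:laplace}
Let $R>0$ have finite mean $\mu$. Suppose that $\phi''(y)=\int e^{-ty}\nu(dt)$ on $(0,\infty)$, for a positive measure $\nu$ on $(0,\infty)$. Then
\[
\E[\phi(R)]-\phi(\mu)=\int\big(\E[e^{-tR}]-e^{-t\mu}\big)t^{-2}\,\nu(dt),
\]
and the integrand is nonnegative. In particular,
\begin{equation}
\label{eq:gap}
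\log\mu-\E[\log R]=\int_0^\infty\big(\E[e^{-tR}]-e^{-t\mu}\big)\frac{dt}{t},
\end{equation}
so that $R\preceq_{\rm LT}R'$ implies $\E[\log R]\geq\E[\log R']$.
\end{prop}

\begin{proof}
Taylor's formula gives
\[
\phi(r)-\phi(\mu)-\phi'(\mu)(r-\mu)=\int_\mu^r(r-y)\phi''(y)\,dy
=\int\frac{e^{-tr}-e^{-t\mu}+te^{-t\mu}(r-\mu)}{t^2}\,\nu(dt).
\]
The last integrand is nonnegative. Set $r=R$, take expectations and use Tonelli's theorem. For $\phi=-\log$, we have $\nu(dt)=t\,dt$.
\end{proof}

The proposition also covers $y\log y$ and $-\sqrt y$. Our Laplace comparisons therefore apply to the expected Kullback--Leibler and Hellinger divergences considered by \citet[Section 3.4]{mf}.

\section{Lower orthants and tighter bounds}
\label{sec:orthant}

An MCO is penalised when all the weights are small together. The following standard order measures how often this happens.

\begin{definition}
Let $Q_1,Q_2$ have distribution functions $F_i(\mathbf v)=Q_i(\mathbf w\leq\mathbf v)$. We write $Q_1\preceq_{\rm LO}Q_2$ if $F_1\leq F_2$ everywhere.
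\end{definition}

Indicators of lower orthants are supermodular, so $\preceq_{\rm SM}$ implies $\preceq_{\rm LO}$. The next result thus contains Theorem~\ref{th:mf}. Its identity is a Hoeffding-type formula in the tradition of \citet{rusch}.

\begin{theorem}[\textbf{lower orthants decide tightness}]
\label{th:orthant}
Let $Q_1,Q_2$ be two weight distributions with identical marginals. The following are equivalent.
\begin{enumerate}
\item[(i)] $Q_1\preceq_{\rm LO}Q_2$.
\item[(ii)] For all $\ba\in\Delta_K$ and all positive nondecreasing functions $h_k$ with $\E[h_k(w_k)]=\mu$,
\[
\E_{Q_1}\Big[\log\sum_k\alpha_kh_k(w_k)\Big]\geq\E_{Q_2}\Big[\log\sum_k\alpha_kh_k(w_k)\Big].
\]
\end{enumerate}
If they hold and all the $\alpha_k$ are positive, then
\begin{equation}
\label{eq:gain}
\cG_{\ba}(Q_2)=\cG_{\ba}(Q_1)+(K-1)!\,\alpha_1\cdots\alpha_K\int_{(0,\infty)^K}\frac{F_2(\mathbf v)-F_1(\mathbf v)}{(\ba^T\mathbf v)^K}\,d\mathbf v.
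\end{equation}
If moreover $Q_1\neq Q_2$ and $\cL_{\ba}(Q_1)$ is finite, then $\cL_{\ba}(Q_1)>\cL_{\ba}(Q_2)$.
\end{theorem}

\begin{proof}
Assume (i), and let all the $\alpha_k$ be positive. Writing $e^{-t\alpha_kw_k}=\int_{w_k}^\infty t\alpha_ke^{-t\alpha_kv}dv$ gives
\[
\E_{Q_2}[e^{-t\ba^T\mathbf w}]-\E_{Q_1}[e^{-t\ba^T\mathbf w}]
=t^K\alpha_1\cdots\alpha_K\int_{(0,\infty)^K} e^{-t\ba^T\mathbf v}\big(F_2(\mathbf v)-F_1(\mathbf v)\big)\,d\mathbf v\geq0.
\]
Integrating against $dt/t$ and using \eqref{eq:gap} proves \eqref{eq:gain}. If $Q_1\neq Q_2$, then $F_2-F_1$ is positive at some point. By right-continuity it is positive on a box, which gives strictness.

To obtain (ii), note that $\preceq_{\rm LO}$ is preserved when coordinates with $\alpha_k=0$ are deleted. It is also preserved by the maps $h_k$, because each nonempty event $\{h_k(w_k)\leq v_k\text{ for all }k\}$ is an increasing union of closed lower orthants. We may therefore apply \eqref{eq:gain} to the transformed weights.

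Conversely, assume (ii) and fix $\mathbf v\in(0,\infty)^K$. Let $p_k=\mathbb P(w_k>v_k)$, which is the same under both laws, and let $D=\{k:p_k>0\}$. If $D$ is empty, then $F_1(\mathbf v)=F_2(\mathbf v)=1$. Otherwise, take $\ba$ uniform on $D$ and
\[
h_k(y)=\mu\,\frac{\varepsilon+1_{\{y>v_k\}}}{\varepsilon+p_k},\qquad0<\varepsilon<1.
\]
The event $\{w_k\leq v_k\text{ for all }k\in D\}$ has probability $F_i(\mathbf v)$ under $Q_i$. The quantity $\log\sum_k\alpha_kh_k(w_k)$ equals $\log\varepsilon+O(1)$ on this event and $O(1)$ outside it, uniformly in $\mathbf w$ and $\varepsilon$. Hence (ii) gives $F_1(\mathbf v)\log\varepsilon\geq F_2(\mathbf v)\log\varepsilon+O(1)$. Letting $\varepsilon\to0$ yields $F_1(\mathbf v)\leq F_2(\mathbf v)$.
\end{proof}

Thus \emph{any dependence order that guarantees tighter bounds, and is preserved by nondecreasing changes of the marginals, implies the lower orthant order}. The improvement on Theorem~\ref{th:mf} is already visible with three weights.

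\begin{example}[\textbf{tighter without supermodular or convex ordering}]
\label{ex:parity}
Let $Q_1$ be uniform on $\{(2,1,1),(1,2,1),(1,1,2),(2,2,2)\}$ and let $Q_2$ be uniform on $\{1,2\}^3$. Then $Q_1\preceq_{\rm LO}Q_2$, and with uniform coefficients $Q_1$ gives a strictly tighter bound. The laws are not comparable for $\preceq_{\rm SM}$, and the estimates are not comparable for $\preceq_{\rm CX}$.
\end{example}

All the examples are proved in Appendix A.

\section{Beyond orthants: comparing Gaussian samplers}
\label{sec:gauss}

In practice one chooses the dependence between the noise variables that generate the samples. This says little about the orthants of the weights, unless the weights are monotone in the noise. By the converse in Theorem~\ref{th:orthant}, further progress must use more structure. We will use the fact that all the weights are values of one function at Gaussian points.

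\subsection{Gaussian samplers and convex weight functions}

Let $Z\sim\mathcal N(0,I_d)$, with density $\varphi$. A \emph{weight function} is a Borel map $w:\R^d\to(0,\infty)$ with $\mu=\E[w(Z)]<\infty$. For a model $p(\mathbf x,\mathbf z)$ and a proposal $q=\mathcal N(m,LL^T)$, it is
\[
w(u)=\frac{p(\mathbf x,m+Lu)}{q(m+Lu)}.
\]
Any other reparametrisation by Gaussian noise, such as a normalising flow, is equally allowed.

Our assumption will be that $w$ is convex. For the Gaussian proposal above, $\log w$ is convex, and hence so is $w$, as soon as
\[
-\nabla_{\mathbf z}^2\log p(\mathbf x,\mathbf z)\preceq(LL^T)^{-1}\quad\text{for all }\mathbf z.
\]
This describes an underdispersed proposal, with an arbitrary mean. It holds for logistic regression with design matrix $H$ and prior $\mathcal N(0,C)$ when $(LL^T)^{-1}\succeq C^{-1}+H^TH/4$. It also holds when the posterior is any mixture of Gaussians whose covariances are all at least $LL^T$. The posterior may thus be multimodal, and the weights may have infinite variance.

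\begin{definition}
A \textbf{Gaussian sampler} of size $K$ is a pair $\sA=(\Sigma,\ba)$. Here $\Sigma$ is a positive semidefinite matrix made of $K\times K$ blocks $\Sigma_{jk}\in\R^{d\times d}$ with $\Sigma_{kk}=I_d$, and $\ba\in\Delta_K$ has positive entries. With $X=(X_1,\dots,X_K)\sim\mathcal N(0,\Sigma)$, we set
\[
R_\sA=\sum_k\alpha_kw(X_k),\qquad\cL(\sA)=\E[\log R_\sA],\qquad\cG(\sA)=\log\mu-\cL(\sA).
\]
We also define two matrices that do not depend on $w$:
\[
V_\sA=\Cov\Big(\sum_k\alpha_kX_k\Big),\qquad T_\sA=\big(\sqrt{\alpha_j\alpha_k}\,\Sigma_{jk}\big)_{j,k\leq K}.
\]
\end{definition}

The matrix $V_\sA$ is small when the samples are negatively correlated on average. The matrix $T_\sA$ measures their redundancy: the inverse of its largest eigenvalue is $K$ for equally weighted independent samples, and $1$ for identical samples. Both matrices constrain any comparison.

\begin{prop}[\textbf{two necessary conditions}]
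\label{prop:nec}
If $\cL(\sA)\geq\cL(\sB)$ for all convex weight functions, then $V_\sA\preceq V_\sB$ and $\tr (T_\sA^2)\leq\tr (T_\sB^2)$.
\end{prop}

\begin{proof}
Let $g$ be a nonnegative convex quadratic function, $w=1+\varepsilon g$, and $U_\sA=\sum_k\alpha_kg(X_k)$. Since $|\log(1+y)-y+y^2/2|\leq y^3/3$ for $y\geq0$,
\begin{equation}
\label{eq:expand}
\cG(\sA)=\tfrac12\varepsilon^2\Var(U_\sA)+O(\varepsilon^3)\quad\text{as }\varepsilon\downarrow0.
\end{equation}
Hence $\Var(U_\sA)\leq\Var(U_\sB)$. For $g(u)=|u|^2$, we have $\Var(U_\sA)=2\tr(T_\sA^2)$. For $g(u)=(r+e^Tu)^2$ with $e\in\R^d$, the linear and quadratic parts of $U_\sA$ are uncorrelated. Thus $\Var(U_\sA)$ is $4r^2e^TV_\sA e$ plus a term that does not depend on $r$, and we let $r\to\infty$.
\end{proof}

\subsection{Two matrix inequalities that tighten the bound}

Slightly stronger conditions on the same two matrices turn out to be sufficient.

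\begin{theorem}[\textbf{Gaussian dependence comparison}]
\label{th:main}
Let $\sA=(\Sigma,\ba)$ and $\sB=(\Sigma',\bb)$ be Gaussian samplers of sizes $K$ and $M$. Assume that
\[
\textup{(a)}\quad T_\sA\preceq\frac1MI_{Kd},\qquad\qquad\textup{(b)}\quad\mathbf 1\mathbf 1^T\otimes V_\sA\preceq\Sigma'.
\]
Then, for every convex weight function,
\[
R_\sA\preceq_{\rm LT}R_\sB\qquad\text{and}\qquad\cL(\sA)\geq\cL(\sB).
\]
\end{theorem}

Condition (a) limits the redundancy of $\sA$. Condition (b) is the negative dependence assumption: the samples of $\sB$ share a common Gaussian component as large as the sample mean of $\sA$. It holds for every $\sB$ when $V_\sA=0$. The coefficients $\bb$ play no role in either condition.

For a nonempty closed convex set $C\subset\R^d$, we may take $w=1+\lambda\operatorname{dist}(\cdot,C)$ and let $\lambda\to\infty$ in the Laplace transforms. With $Y\sim\mathcal N(0,\Sigma')$, this gives
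\[
\mathbb P(X_1,\dots,X_K\in C)\leq\mathbb P(Y_1,\dots,Y_M\in C).
\]
Inequality \eqref{eq:mulgund} is the case where $d=1$, $C$ is a half-line, and $\sA$ consists of $K=M$ equally weighted independent samples.

\subsection{Proof of the comparison}

We use four published results. In the first two, $(X_1,\dots,X_K)\sim\mathcal N(0,\Sigma)$ with $\Sigma_{kk}=I_d$, and $\Sigma$ may be singular.
\begin{itemize}
\item \emph{The Gaussian Brascamp--Lieb inequality}, in the form of \citet[Theorem 1(i)]{cdp}. If $\Sigma\preceq\operatorname{diag}(p_1I_d,\dots,p_KI_d)$ and the $g_k\geq0$ are measurable, then
\begin{equation}
\label{eq:bl}
\E\Big[\prod_kg_k(X_k)^{1/p_k}\Big]\leq\prod_k\E[g_k(Z)]^{1/p_k}.
\end{equation}
\item \emph{The Gaussian correlation inequality} \citep{royen,latala}. A centred Gaussian measure $\gamma$ satisfies $\gamma(C\cap C')\geq\gamma(C)\gamma(C')$ for closed, convex, origin-symmetric sets $C,C'$. By induction and integration over level sets, if the $h_k\geq0$ are continuous, even and log-concave, then
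\begin{equation}
\label{eq:gci}
\E\Big[\prod_kh_k(X_k)\Big]\geq\prod_k\E[h_k(Z)].
\end{equation}
\item \emph{Pr\'ekopa's theorem} \citep{prekopa}. Integrating a log-concave function over some of its variables gives a log-concave function.
\item \emph{The local limit theorem} \citep[Theorem 19.1]{brr}. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ centred random vectors with a bounded density and a finite positive definite covariance $C$. Then the density of $N^{-1/2}(\xi_1+\dots+\xi_N)$ converges uniformly to that of $\mathcal N(0,C)$.
\end{itemize}
We also use the Gaussian shift formula, obtained by completing the square: for all $c\in\R^{Kd}$ and all integrable $F$,
\begin{equation}
\label{eq:shift}
\E[F(X)]=e^{-c^T\Sigma c/2}\,\E\big[F(X+\Sigma c)\,e^{-c^TX}\big].
\end{equation}

The idea is to bound the Laplace transform of $R_\sA$ from above, and that of $R_\sB$ from below, \emph{by the same one-sample quantity}. For $s>0$ and $a\in\R^d$, let
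\begin{equation}
\label{eq:J}
J(s,a)=\min_{b\in\R^d}\ \log\E\big[\exp\big(-s\,w(a+Z)+b^TZ\big)\big].
\end{equation}
The function of $b$ in \eqref{eq:J} is finite and smooth. It tends to infinity with $|b|$, because the measure $e^{-sw(a+u)}\varphi(u)du$ has full support. The minimum is therefore attained. At a minimiser $b$ the gradient vanishes, so that
\begin{equation}
\label{eq:centred}
u\mapsto\exp\big(-s\,w(a+u)+b^Tu-J(s,a)\big)\varphi(u)\quad\text{is a probability density with mean zero.}
\end{equation}

\begin{lemma}
\label{lem:J}
The function $J$ is convex in $s$. If $w$ is convex, then $J$ is concave in $a$.
\end{lemma}

\begin{proof}
By H\"older's inequality, the logarithm in \eqref{eq:J} is jointly convex in $(s,b)$, so its minimum over $b$ is convex in $s$. If $w$ is convex, then $(a,u)\mapsto e^{-sw(a+u)+b^Tu}\varphi(u)$ is log-concave. By Pr\'ekopa's theorem, $J(s,\cdot)$ is an infimum of concave functions.
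\end{proof}

\begin{lemma}[\textbf{upper bound}]
\label{lem:up}
Let $w$ be any weight function, let $t>0$, and let $\sA=(\Sigma,\ba)$ satisfy \textup{(a)}. Then the vector
\[
\mathbf a=(a_1,\dots,a_K)=\E[Xe^{-tR_\sA}]\,/\,\E[e^{-tR_\sA}]
\]
can be written as $\mathbf a=\Sigma c$, and
\[
\log\E[e^{-tR_\sA}]\leq M\sum_{k=1}^K\alpha_kJ(t/M,a_k)-\tfrac12c^T\Sigma c.
\]
\end{lemma}

\begin{proof}
Since $X$ lies almost surely in the range of $\Sigma$, so does $\mathbf a$. Let $F(x)=\exp(-t\sum_k\alpha_kw(x_k))$. Applying \eqref{eq:shift} to $x\mapsto(x-\mathbf a)F(x)$ shows that $X$ has mean zero under the probability measure with density proportional to $F(X+\mathbf a)e^{-c^TX}$. Under this measure, Jensen's inequality shows that $e^{(\theta+c)^TX}$ has mean at least one, for every $\theta\in\R^{Kd}$. Together with \eqref{eq:shift}, this gives
\begin{equation}
\label{eq:anytilt}
e^{c^T\Sigma c/2}\,\E[F(X)]=\E\big[F(X+\mathbf a)e^{-c^TX}\big]\leq\E\big[F(X+\mathbf a)e^{\theta^TX}\big].
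\end{equation}
Let $b_k$ attain the minimum that defines $J(t/M,a_k)$. Set
\[
\theta_k=M\alpha_kb_k,\qquad p_k=\frac1{M\alpha_k},\qquad g_k(u)=\exp\Big(-\frac tMw(a_k+u)+b_k^Tu\Big).
\]
The right-hand side of \eqref{eq:anytilt} is then $\E[\prod_kg_k(X_k)^{1/p_k}]$. Condition (a) is equivalent to $\Sigma\preceq\operatorname{diag}(p_1I_d,\dots,p_KI_d)$. By \eqref{eq:bl}, this expectation is at most $\exp(M\sum_k\alpha_kJ(t/M,a_k))$.
\end{proof}

The lower bound is a tilted form of the correlation inequality for centred log-concave functions \citep{nt,mnt}. We derive it from \eqref{eq:gci} by self-convolution, the method used for one-dimensional factors by \citet{mul1}.

\begin{lemma}[\textbf{lower bound}]
\label{lem:low}
Let $w$ be a convex weight function, let $t>0$, and let $\sB=(\Sigma',\bb)$ be any Gaussian sampler of size $M$. For every $c'\in\R^{Md}$, writing $\Sigma'c'=(a_1',\dots,a_M')$, we have
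\[
\log\E[e^{-tR_\sB}]\geq\sum_{j=1}^MJ(t\beta_j,a'_j)-\tfrac12c'^T\Sigma'c'.
\]
\end{lemma}

\begin{proof}
Let $Y\sim\mathcal N(0,\Sigma')$. Let $b_j$ attain the minimum that defines $J(t\beta_j,a_j')$, and set
\[
g_{j,1}(u)=\exp\big(-t\beta_jw(a_j'+u)+b_j^Tu-J(t\beta_j,a_j')\big),\qquad\theta=-c'-(b_1,\dots,b_M).
\]
For $N=1,2,4,\dots$, define
\[
g_{j,2N}(u)=\E\Big[g_{j,N}\Big(\frac{u+Z}{\sqrt2}\Big)g_{j,N}\Big(\frac{u-Z}{\sqrt2}\Big)\Big],\qquad
\Lambda_N=\E\Big[e^{\sqrt N\theta^TY}\prod_{j=1}^Mg_{j,N}(Y_j)\Big].
\]
By \eqref{eq:shift}, the claim is equivalent to $\Lambda_1\geq1$.

By induction, $0<g_{j,N}(u)\leq\exp(\sqrt Nb_j^Tu-NJ(t\beta_j,a'_j))$. By Pr\'ekopa's theorem, each $g_{j,N}$ is log-concave, and hence continuous. Rotation invariance of $\varphi\otimes\varphi$ shows that $g_{j,N}\varphi$ is the density of $N^{-1/2}(\xi_1+\dots+\xi_N)$, where the $\xi_i$ are independent with density $g_{j,1}\varphi$.

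Let $Y'$ be an independent copy of $Y$. The vectors $(Y\pm Y')/\sqrt2$ are again two independent copies of $Y$, so
\[
\Lambda_N^2=\E\Big[e^{\sqrt{2N}\theta^TY}\prod_{j=1}^Mg_{j,N}\Big(\frac{Y_j+Y_j'}{\sqrt2}\Big)g_{j,N}\Big(\frac{Y_j-Y_j'}{\sqrt2}\Big)\Big].
\]
Given $Y$, the $j$th term of the product is an even log-concave function of $Y_j'$. Applying \eqref{eq:gci} to $Y'$ gives $\Lambda_N^2\geq \Lambda_{2N}$. Consequently $\Lambda_1^N\geq \Lambda_N$ for every power of two $N$.

The density $g_{j,1}\varphi$ is centred by \eqref{eq:centred}. It is positive and bounded by a multiple of a Gaussian density, so the local limit theorem applies. Hence there is a $\delta>0$ such that $g_{j,N}\geq\delta$ on the unit ball, for all $j$ and all large $N$. Since $Y$ and $-Y$ have the same law,
\[
\Lambda_1^N\geq \Lambda_N\geq\delta^M\,\E\big[\cosh(\sqrt N\theta^TY)1_{\{|Y|\leq1\}}\big]\geq\delta^M\,\mathbb P(|Y|\leq1)>0.
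\]
Taking $N$th roots and letting $N\to\infty$ gives $\Lambda_1\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $t>0$ and take $\mathbf a=\Sigma c$ from Lemma~\ref{lem:up}. Put $\bar X=\sum_k\alpha_kX_k$ and
\[
\bar a=\sum_k\alpha_ka_k=\Cov(\bar X,c^TX).
\]
By (b), we can realise $Y\sim\mathcal N(0,\Sigma')$ as $Y=(\bar X,\dots,\bar X)+Y^0$, where $Y^0$ is a centred Gaussian vector independent of $X$. The pair $(X,Y)$ is jointly Gaussian, so $\E[c^TX\mid Y]=c'^TY$ for some $c'$. This vector satisfies
\[
\Sigma'c'=\Cov(Y,c^TX)=(\bar a,\dots,\bar a),\qquad c'^T\Sigma'c'\leq\Var(c^TX)=c^T\Sigma c.
\]
We now use, in turn, Lemma~\ref{lem:up}, concavity of $J$ in $a$, convexity of $J$ in $s$, and Lemma~\ref{lem:low}:
\begin{align*}
\log\E[e^{-tR_\sA}]
&\leq M\sum_{k=1}^K\alpha_kJ(t/M,a_k)-\tfrac12c^T\Sigma c\\
&\leq MJ(t/M,\bar a)-\tfrac12c'^T\Sigma'c'\\
&\leq\sum_{j=1}^MJ(t\beta_j,\bar a)-\tfrac12c'^T\Sigma'c'\\
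&\leq\log\E[e^{-tR_\sB}].
\end{align*}
Both estimates have mean $\mu$, so Proposition~\ref{prop:laplace} completes the proof.
\end{proof}

\section{How much correlation? The simplex sampler}
\label{sec:simplex}

For $K\geq2$ and $-1/(K-1)\leq\rho\leq0$, let $\sE_{K,\rho}$ be the Gaussian sampler of size $K$ with uniform coefficients and $\Sigma_{jk}=\rho I_d$ for $j\neq k$. Its matrices are simple:
\begin{equation}
\label{eq:equi}
V_{\sE_{K,\rho}}=v_{K,\rho}I_d,\quad\text{where }v_{K,\rho}=\frac{1+(K-1)\rho}{K},
\end{equation}
and the eigenvalues of $T_{\sE_{K,\rho}}$ are $v_{K,\rho}$ and $(1-\rho)/K$. In particular,
\begin{equation}
\label{eq:equiT}
T_{\sE_{K,\rho}}\preceq\frac{1}{K-1}I_{Kd}.
\end{equation}
We write $\sI_K$ for $K$ equally weighted independent samples, and we call $\sS_K=\sE_{K,-1/(K-1)}$ the \emph{simplex sampler}. It is simulated by centring independent standard Gaussian vectors:
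\[
X_k=\sqrt{\frac K{K-1}}\Big(Z_k-\frac1K\sum_{j=1}^KZ_j\Big).
\]

\subsection{One extra sample makes up for any tuning}

For a weight function $w$, define
\[
\Gamma_K=\int_0^\infty\big(e^{KJ(s,0)}-e^{-K\mu s}\big)\frac{ds}{s}.
\]
The integrand is nonnegative, since $J(s,0)\geq-\mu s$ by Jensen's inequality.

\begin{theorem}[\textbf{the simplex sampler is optimal up to one sample}]
\label{th:simplex}
Let $d\geq1$ and $K\geq1$.
\begin{enumerate}
\item[(i)] For every convex weight function and every Gaussian sampler $\sB$ of size $K$,
\[
\cG(\sS_{K+1})\leq\Gamma_K\leq\cG(\sB).
\]
\item[(ii)] For every weight function, convex or not, $\cG(\sS_{K+1})\leq\Gamma_K\leq\cG(\sI_K)$. Both inequalities are equalities for $w(u)=1+|u|^2$.
\item[(iii)] Let $K\geq2$, and let $\sA$ be a Gaussian sampler of size at most $K+1$. If $\cG(\sA)\leq\cG(\sB)$ for all convex weight functions and all Gaussian samplers $\sB$ of size $K$, then $\sA=\sS_{K+1}$.
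\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:equiT}, $\sS_{K+1}$ satisfies (a) with $M=K$. In Lemma~\ref{lem:up}, the vectors $a_k$ are equal by exchangeability, and they sum to zero because the samples do. Hence $\mathbf a=0$ and, for every weight function,
\[
\E[e^{-tR_{\sS_{K+1}}}]\leq e^{KJ(t/K,0)}.
\]
If $w$ is convex, Lemma~\ref{lem:low} with $c'=0$ and Lemma~\ref{lem:J} give $e^{KJ(t/K,0)}\leq\E[e^{-tR_\sB}]$. For $\sB=\sI_K$, this inequality holds for every $w$, as we see by taking $b=0$ in \eqref{eq:J}. The inequalities in (i) and (ii) follow from \eqref{eq:gap} with $t=Ks$.

For both $\sS_{K+1}$ and $\sI_K$, the matrix $T$ has exactly $Kd$ nonzero eigenvalues, all equal to $1/K$. When $w(u)=1+|u|^2$, both estimates therefore have the law of $1+\chi^2_{Kd}/K$. This proves the equality case.

For (iii), let $\sA=(\Sigma,\ba)$ have size $n\leq K+1$. Proposition~\ref{prop:nec} with $\sB=\sS_K$ gives $V_\sA=0$. With $\sB=\sI_K$, it gives $\tr(T_\sA^2)\leq d/K$. Let $\sqrt{\ba}=(\sqrt{\alpha_k})_{k\leq n}$. For every $e\in\R^d$,
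\[
(\sqrt{\ba}\otimes e)^TT_\sA(\sqrt{\ba}\otimes e)=e^TV_\sA e=0.
\]
So $T_\sA$ vanishes on a subspace of dimension $d$. Since $\tr(T_\sA)=d$, the Cauchy--Schwarz inequality yields
\[
d^2\leq\operatorname{rank}(T_\sA)\tr(T_\sA^2)\leq(n-1)d\cdot\frac dK\leq d^2.
\]
Equality holds throughout. Thus $n=K+1$, the rank is $Kd$, and all nonzero eigenvalues equal $1/K$. In other words,
\[
T_\sA=\frac1K\big(I_{K+1}-\sqrt{\ba}\sqrt{\ba}^{\,T}\big)\otimes I_d.
\]
The diagonal blocks give $\alpha_k=(1-\alpha_k)/K$, that is, $\alpha_k=1/(K+1)$. The other blocks give $\Sigma_{jk}=-I_d/K$.
\end{proof}

For convex weight functions and $K\geq2$, part (i) locates the smallest achievable gap:
\[
\Gamma_K\ \leq\ \inf_{\sB\text{ of size }K}\cG(\sB)\ \leq\ \cG(\sS_K)\ \leq\ \Gamma_{K-1}.
\]
The practical consequence is that \emph{learning the cross-covariances and the coefficients can never gain more than adding one point to the simplex sampler}. Part (ii), which uses only the Brascamp--Lieb half of the argument, is a safeguard for all other models: the simplex sampler loses at most one sample to independent sampling. Its gain, on the other hand, is unbounded. For $d=1$ and $w(u)=1+\varepsilon(r+u)^2$, Equation~\eqref{eq:expand} shows that $\cG(\sS_{K+1})/\cG(\sI_K)\to1/(1+2r^2)$ as $\varepsilon\to0$.

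\subsection{Trading samples against correlation}

For negatively equicorrelated samplers, Theorem~\ref{th:main} finds every valid comparison.

\begin{cor}[\textbf{the exact order on equicorrelated samplers}]
Let $\sE_{K,\rho}$ and $\sE_{M,\rho'}$ be distinct. Then $\cL(\sE_{K,\rho})\geq\cL(\sE_{M,\rho'})$ for all convex weight functions if and only if
\[
K>M\qquad\text{and}\qquad\frac{1+(K-1)\rho}{K}\leq\frac{1+(M-1)\rho'}{M}.
\]
\end{cor}

\begin{proof}
Write $v=v_{K,\rho}$ and $v'=v_{M,\rho'}$, as in \eqref{eq:equi}. Suppose that $K>M$ and $v\leq v'$. Then (a) follows from \eqref{eq:equiT}. The eigenvalues of $\Sigma'-\mathbf 1\mathbf 1^T\otimes vI_d$ are $1-\rho'$ and $M(v'-v)$, so (b) holds as well.

Conversely, Proposition~\ref{prop:nec} gives $v\leq v'$ and the middle inequality in
\[
\frac1K\leq\frac{1+(K-1)\rho^2}{K}\leq\frac{1+(M-1)\rho'^2}{M}\leq\frac1{M-1}.
\]
If $K=M$, then $\rho\leq\rho'\leq0$ and $\rho^2\leq\rho'^2$, so the samplers coincide. If $K<M$, then equality holds throughout the display, so $\rho=0$ and $\rho'=-1/(M-1)$. This gives $v=1/K>0=v'$, a contradiction.
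\end{proof}

\subsection{Two limits of the comparison}

Theorem~\ref{th:main} cannot be proved by the route that leads to Theorem~\ref{th:mf}, because its conclusion is false in the convex order.

\begin{example}[\textbf{the convex order fails}]
\label{ex:cx}
Let $d=1$ and $w(u)=1+(|u|/\tau-1)_+$, which is convex. For all large $\tau$, we have $R_{\sS_3}\preceq_{\rm LT}R_{\sI_2}$ but not $R_{\sS_3}\preceq_{\rm CX}R_{\sI_2}$.
\end{example}

Convexity of $w$ cannot be dropped, nor can it be replaced by monotonicity or log-concavity.

\begin{example}[\textbf{convexity is needed}]
\label{ex:nonconvex}
Let $d=1$ and $w=2\Phi$. Then $\cG(\sS_2)=0<\cG(\sS_3)$.
\end{example}

\subsection{What about non-Gaussian couplings?}

Latin hypercube and randomised quasi-Monte Carlo samples can have Gaussian marginals without being jointly Gaussian. They can do very well when they are aligned with the directions in which $w$ varies. When there are few such directions and they are unknown, this advantage vanishes in high dimension.

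\begin{cor}[\textbf{arbitrary couplings}]
Let $r\leq d$, and let $h:\R^r\to(0,\infty)$ be convex, with $\log h$ Lipschitz of constant $\lambda$. Let $X_1,\dots,X_K$ have $\mathcal N(0,I_d)$ marginals and any joint law. Let $U$ be an independent, uniformly distributed $d\times r$ matrix with orthonormal columns. Then, for all $\bb\in\Delta_K$ with positive entries,
\[
\E\Big[\log\sum_{k=1}^K\beta_kh(U^TX_k)\Big]\leq\cL(\sS_{K+1})+\lambda r\sqrt{\frac{8K}{d}}.
\]
Here $\cL(\sS_{K+1})$ is computed for $w(u)=h(U^Tu)$, and it does not depend on $U$.
\end{cor}

\begin{proof}
The matrix $U^T$ maps the simplex sampler in $\R^d$ to the one in $\R^r$, which proves the last claim. Let $G$ be a $d\times r$ standard Gaussian matrix, independent of $X$. We realise $U$ through the polar decomposition $G=US$, in which $S=(G^TG)^{1/2}$ is independent of $U$. Put $e_k=X_k/|X_k|$ and $Y_k=G^Te_k$. Given $X$, the $Y_k$ are jointly Gaussian with $\mathcal N(0,I_r)$ marginals. Theorem~\ref{th:simplex}(i) therefore gives
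\[
\E\Big[\log\sum_k\beta_kh(Y_k)\Big]\leq\cL(\sS_{K+1}).
\]
We have $U^TX_k-Y_k=(|X_k|I_r-S)U^Te_k$, and $\E[U^Tee^TU]=I_r/d$ for each unit vector $e$. Since $|\sqrt y-\sqrt d|\leq|y-d|/\sqrt d$ for $y\geq0$, it follows that
\begin{align*}
\E|U^TX_k-Y_k|^2&=\frac1d\,\E\big\||X_k|I_r-S\big\|_F^2\\
&\leq\frac2{d^2}\Big(r\,\E\big[(|X_k|^2-d)^2\big]+\E\|G^TG-dI_r\|_F^2\Big)
=\frac{2\big(2r+r(r+1)\big)}d\leq\frac{8r^2}d.
\end{align*}
Replacing each $Y_k$ by $U^TX_k$ changes the logarithm by at most $\lambda\max_k|U^TX_k-Y_k|$. The expectation of this quantity is at most $\lambda(8Kr^2/d)^{1/2}$.
\end{proof}

\section{Conclusion}

When nothing is assumed about the marginals of the weights, the lower orthant order is exactly the notion of negative dependence that tightens an MCO. For convex functions of Gaussian noise, there are further comparisons that can be read from covariance matrices. They single out the simplex sampler as optimal up to one sample.

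Two questions remain. We have not characterised all pairs of Gaussian samplers that are ordered for every convex weight function, although Proposition~\ref{prop:nec} and Theorem~\ref{th:main} agree on negatively equicorrelated ones. Also, convexity excludes bounded nonconstant weights. For those, Theorem~\ref{th:simplex}(ii) still applies, but Example~\ref{ex:nonconvex} shows that an optimality theory would have to take a different form.

\appendix
\section*{Appendix A. Proofs of examples}

\paragraph{Example~\ref{ex:parity}.}
Under $Q_1$, every pair of coordinates is uniform on $\{1,2\}^2$. Hence $F_1=F_2$ outside $[1,2)^3$, while $F_1=0$ and $F_2=1/8$ on that cube. With uniform coefficients,
\[
\cL_{\ba}(Q_1)-\cL_{\ba}(Q_2)=\tfrac14\log(4^3\cdot6)-\tfrac18\log(3\cdot4^3\cdot5^3\cdot6)=\tfrac18\log\tfrac{128}{125}>0.
\]
On the other hand, $\E[(w_1+w_2+w_3)^3]$ equals $102$ under $Q_1$ and $101.25$ under $Q_2$. The convex functions $-\log y$ and $y^3$ of the sum thus rank the two laws in opposite ways. Convex functions of the sum are supermodular, so neither order holds in either direction. \qed

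\paragraph{Example~\ref{ex:cx}.}
The Laplace comparison follows from Theorem~\ref{th:main}. Let $G\sim\mathcal N(0,I_2)$, and let $e_1,e_2,e_3$ be unit vectors in the plane at mutual angles $2\pi/3$. We may write $R_{\sS_3}=1+A(G/\tau)$ and $R_{\sI_2}=1+B(G/\tau)$, where
\[
A(g)=\frac13\sum_{k=1}^3(|e_k^Tg|-1)_+,\qquad B(g)=\frac12\sum_{k=1}^2(|g_k|-1)_+.
\]
If $g$ is orthogonal to $e_3$ and $|g|=4/\sqrt3<2.31$, then $A(g)=2/3$. By continuity, $A\geq0.665$ on a small disc contained in $\{|g|\leq2.31\}$. Hence, for some $\kappa>0$ and all $\tau\geq1$,
\[
\E[(R_{\sS_3}-1.66)_+]\geq \kappa\,e^{-(2.31\tau)^2/2}.
\]
Moreover, $B(g)\leq\frac12\max(0,|g|-1,\sqrt2|g|-2)$. This bound is at most $|g|$ everywhere, and at most $0.66$ when $|g|\leq2.32$. Therefore
\[
\E[(R_{\sI_2}-1.66)_+]\leq\tau^{-1}\,\E\big[|G|1_{\{|G|>2.32\tau\}}\big]=O\big(e^{-(2.32\tau)^2/2}\big).
\]
For large $\tau$, the convex function $y\mapsto(y-1.66)_+$ thus has a larger expectation under $\sS_3$. \qed

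\paragraph{Example~\ref{ex:nonconvex}.}
We have $R_{\sS_2}=\Phi(Z)+\Phi(-Z)=1$, so its gap is zero. The estimate $R_{\sS_3}$ is a continuous function of a Gaussian vector whose support is the plane $\{x_1+x_2+x_3=0\}$. This function equals $1$ at the origin, and it tends to $2/3$ along $(2s,-s,-s)$ as $s\to\infty$. So $R_{\sS_3}$ is not almost surely constant, and its gap is positive by strict concavity of the logarithm. \qed

\end{document}
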